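# The Price of a Rating Scale in Score-based Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how well a policy can be learnt from trajectory scores that are rounded to a scale of step $\Delta$. The dynamics are known and the reward is bounded and linear in known features. The $n$ trajectories come from a stationary Markov policy, stopped with probability $p\le 1/2$ at each step. Let $H\ge2$ be the horizon, let $C\ge4$ bound the state-action concentrability of all policies, and let $L=\ln(9n)$. Once $n$ exceeds a polynomial in the parameters, the minimax loss in value is, up to universal constants,

$$\min\Big\{H,\ \Delta\Big[1+\frac HL\ln\Big(1+\sqrt{C\,(p+L/H)}\Big)\Big]\Big\}.$$

For $p\le 1/H$ and $L\le H/C$, the second term is of order $\Delta\sqrt{CH/\ln n}$. Rounding errors are thus amplified by the horizon and by the concentrability, and more trajectories help only logarithmically. The lower bound holds for every $n$, with three states and one feature. The upper bound is attained by solving linear inequalities. On an example, least squares loses of order $\sqrt H$ rating steps even with unlimited data.

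**Keywords:** Inverse Reinforcement Learning, Trajectory Feedback, Quantisation, Minimax Lower Bounds

## 1. INTRODUCTION

A reward function can be learnt from an expert who gives a single score to each trajectory of a database. El Asri, Piot, Geist, Laroche and Pietquin [5] analysed the least-squares solution to this problem, called SBIRL. With $d$ features and $n$ trajectories, they bound the mean squared loss of the learnt policy by $O(d/n)$. Their proof requires the scoring error to be centered given the trajectory. People usually answer on a discrete scale, so the synthetic experiments of [5] round each score to an integer and treat the rounding error as additional centered noise. For a consistent expert, however, that error is a function of the trajectory.

In this paper, we ask how much of the guarantee survives rounding. We give matching lower and upper bounds for logs produced by a Markov policy with geometric stopping, as in those experiments. No algorithm keeps the rate $d/n$. Nor does the loss simply level off at the step $\Delta$ of the scale: in the worst case, reaching a loss of order $\Delta$ takes a number of trajectories exponential in the horizon. The bounds also separate the number of trajectories from their length. For rounded scores, this addresses the question about counting transitions left open in [5, Sec. 3.2].

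Later analyses of trajectory feedback use second moments. For finite horizons, Jia, Rakhlin and Xie [9] transfer the mean squared error of a return from the logs to another policy at a cost $O(H^3C)$. Applied to errors of size $\Delta$, this gives a bound that does not improve with $n$. Ren and Xie [12] prove upper and lower bounds of order $n^{-1/2}$ for unbiased scores. Their exponential lower bound concerns a product of rewards, whereas our objective is the usual sum.

Bounded systematic errors have been studied for labels attached to single transitions. Amortila, Cao and Krishnamurthy [1] show that, with polynomially many samples, concentrability need not amplify such errors. We show that it must for scores, until $n$ is exponential in $H/C$. Du et al. [4] and Lattimore, Szepesvári and Weisz [11] use concentration of measure to obtain an amplification that grows with the number of features. Our lower bound also rests on concentration, but it needs only one feature.

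The harder part is to show that no Markov log is worse than our example. For this, we propagate a quantile of the error instead of its second moment. The proof combines an iteration in the manner of John and Nirenberg [10] with the entropy method of Donsker and Varadhan [3], applied to a mixture of two occupancy measures.

## 2. FORMAL DESCRIPTION

Consider a Markov Decision Process (MDP) with countable state space $\mathcal S$, finite action space, known kernel $P$ and discount factor $\gamma\in[1/2,1)$. Its horizon is $H=1/(1-\gamma)$. For a bounded function $f$ of the state and a policy $\pi$, write

$$v^f_\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tf(S_t)\,\Big|\,S_0=s\Big].$$

Rewards are parameterised as $r_\theta=\theta^\top\phi$, with $\phi:\mathcal S\to\mathbb R^d$ and $\theta\in\Theta=\{\theta:\|r_\theta\|_\infty\le1\}$. The true reward is $r=r_{\theta_*}$, with $\theta_*\in\Theta$ and optimal policy $\pi_*$. Given a distribution of interest $\nu'$, let $\|\cdot\|$ be the norm of $L^2(\nu')$. The loss of a policy is

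$$\mathcal L(\pi)=\|v^r_{\pi_*}-v^r_\pi\|.$$

Its square is the quantity bounded in [5]. We write $mf$ for the integral of $f$ against a measure $m$.

The database contains $n$ independent, identically distributed pairs $(h_i,v_i)$ of a trajectory and a score. For $h=(s_0,\dots,s_T)$, let $\mu(h)=\sum_{t\le T}\gamma^t\phi(s_t)$. SBIRL minimises $\sum_i(v_i-\theta^\top\mu(h_i))^2$ and returns an optimal policy for the fitted reward.

We will use a different fit. Given a step $\Delta>0$, a noise level $\sigma\ge0$ and $\delta\in(0,1)$, let $\Lambda=\ln(8(2n+1)^{d+1}/\delta)$. Call $\theta\in\Theta$ *admissible* if

$$\Big|\sum_{i\in I}\big(v_i-\theta^\top\mu(h_i)\big)\Big|\le\frac\Delta2|I|+\sigma\sqrt{2\Lambda|I|}\tag{1}$$

for every set $I=\{i:\mu(h_i)\in F\}$, where $F$ is an open half-space of $\mathbb R^d$.

When $\sigma=0$, it suffices to impose the $n$ constraints $|v_i-\theta^\top\mu(h_i)|\le\Delta/2$, which is consistent reconstruction [7]. When $\sigma>0$, condition (1) adapts the idea of [1] of comparing predictors where they disagree. It has up to $(n+1)^{d+1}$ constraints, and we make no claim of computational efficiency.

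## 3. ANALYSIS

Let $Q_\Delta$ round to the nearest multiple of $\Delta$, with ties going towards zero.

**Assumption 1 (Scores)**
*The score of $h$ is $v=Q_\Delta(\theta_*^\top\mu(h)+\eta)$, where $\mathbb E[e^{x\eta}\mid h]\le e^{x^2\sigma^2/2}$ for all real $x$.*

The law of $\eta$ is otherwise unknown, and $\eta=0$ is allowed. Our upper bounds only use $|v-\theta_*^\top\mu(h)-\eta|\le\Delta/2$, so they cover any systematic error of that size.

**Assumption 2 (Logs)**
*A process $(S_t,A_t)_{t\ge0}$ starts from a distribution $\nu_0$ and follows a fixed Markov policy $\pi_b(a|s)$. The trajectory is $h=(S_0,\dots,S_T)$, where $T$ is independent of the process and $\Pr(T=k)=p(1-p)^k$ for $k\ge0$, with $0<p\le1/2$.*

For an integer $\ell\ge1$, called the window, define

$$\rho(s,a)=\frac1\ell\sum_{t<\ell}\Pr(S_t=s,A_t=a),\qquad \omega_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_{\nu',\pi}(S_t=s,A_t=a).$$

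The concentrability coefficient $C_\pi$ is the smallest number such that $\omega_\pi\le C_\pi\rho$. It is the state-action version of the coefficient of [5]. When $\nu_0$ is invariant for the logging chain, it does not depend on the window.

### 3.1 Propagation of errors

Let $f$ be the difference between the true and estimated rewards. We suppose that its discounted sum is at most $D$ on all but a few logged trajectories, and we bound its effect on the value of another policy.

**Theorem 1 (Propagation of errors: quantiles)**
*Let Assumption 2 hold, and let $\|f\|_\infty\le2$, $D>0$, $C\ge1$, $\kappa\ge2$ and $1\le\ell\le H$. Suppose that*

$$\Pr\Big(\Big|\sum_{t\le T}\gamma^tf(S_t)\Big|>D\Big)\le\frac{\min(1,D^2)}{CH^2}\;p(1-p)^{2\ell}e^{-3\kappa}.\tag{2}$$

*Then every policy with $C_\pi\le C$ for the window $\ell$ satisfies*

$$\|v^f_\pi\|\le500\,DH\Big[\frac1\ell+\frac1\kappa\ln\Big(1+\sqrt{C\kappa/\ell}\Big)\Big].$$

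PROOF. See Appendix A. □

The bound involves no eigenvalue, no mixing time and no count of states. The probability in (2) acts through $\kappa$, that is, through its logarithm.

### 3.2 A finite sample analysis

From now on, write $L=\ln(9n)$ and

$$\Phi=1+\frac HL\ln\Big(1+\sqrt{C\,(p+L/H)}\Big).$$

**Corollary 1**
*Let Assumptions 1 and 2 hold, let $C\ge1$, and suppose that*

$$\sqrt n\ge e^{12}\,\frac{CH^2(1+\sigma^2/\Delta^2)\Lambda}{p\min(1,\Delta^2)}.\tag{3}$$

*Use the window $\ell_n=\lfloor\min(H,L/(12p))\rfloor$. With probability at least $1-\delta$, an admissible parameter exists and the following holds. If $\hat\pi$ is optimal for an admissible parameter and $C_{\pi_*},C_{\hat\pi}\le C$, then*

$$\mathcal L(\hat\pi)\le10^5\min(H,\Delta\Phi).$$

PROOF. See Appendix B. □

Condition (3) asks for polynomially many trajectories. The constants have not been optimised.

### 3.3 A matching lower bound

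A learner is any procedure, possibly randomised, that turns the database into a policy. In all our lower bounds, it may know everything except which of two given rewards is the true one.

**Theorem 2 (Lower bound)**
*Let $\gamma\in[1/2,1)$, $p\in(0,1/2]$, $C\ge4$, $\Delta>0$ and $n\ge1$. There is an MDP with three states, two actions and one feature, with logs satisfying Assumption 2, such that $C_\pi\le C$ for every policy and window. It has two rewards such that, with $\eta=0$, every learner satisfies*

$$\Pr\Big(\mathcal L(\hat\pi)\ge\tfrac1{66}\min(H,\Delta\Phi)\Big)\ge\tfrac13$$

*under one of them.*

PROOF. See Appendix C. □

Fix $(\gamma,p,C,d,\sigma,\Delta)$. Consider all instances that satisfy Assumptions 1 and 2 and have $C_\pi\le C$ for every policy, for the window $\ell_n$. Let $R_n$ be the infimum of the losses that a learner can guarantee with probability $3/4$ on each of them. Corollary 1 and Theorem 2 give the main result.

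**Corollary 2 (Minimax loss)**
*If $C\ge4$ and (3) holds with $\delta=1/4$, then*

$$\tfrac1{66}\min(H,\Delta\Phi)\le R_n\le10^5\min(H,\Delta\Phi).$$

For long trajectories, meaning $p\le1/H$, there are three regimes.

| Size of the database | Order of $\Phi$ |
|---|---|
| $L\le H/C$ | $\sqrt{CH/L}$ |
| $H/C\le L\le H\ln C$ | $(H/L)\ln(1+CL/H)$ |
| $L\ge H\ln C$ | $1$ |

A scale with $K$ levels covering $[-H,H]$ has a step of order $H/K$. In the first regime, a loss that is a small fraction of $H$ therefore requires at least of order $\sqrt{CH/\ln n}$ levels.

For shorter trajectories, with $L/H\le p\le1/C$, the term $\Phi-1$ is of order $H\sqrt{Cp}/L$. Multiplying the mean length by four then has about the same effect as squaring the number of trajectories.

These results concern the worst case over the law of $\eta$. Theorem 2 persists, with other constants, under Gaussian noise of variance at most $\Delta^2/(32L)$ (Appendix C). Larger noise can help. Noise that is uniform on $[-\Delta/2,\Delta/2]$ acts as a dither and makes the rounded score unbiased [8], so the guarantee of [5] applies again. Gaussian noise with $\sigma=\Delta$, the default in the experiments of [5], has nearly the same effect.

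## 4. EXAMPLES

We first show that the lower bound is not peculiar to one construction. We then examine SBIRL itself and the hypotheses on the logs. Throughout, $\eta=0$. The three propositions are proved in Appendix D.

### 4.1 Mixing logs and non-negative rewards

The amplification occurs in every finite MDP whose logs mix and whose actions affect where time is spent.

**Proposition 1**
*Take a finite MDP with tabular features and logs satisfying Assumption 2. Suppose that $\nu_0$ is invariant and that the logging kernel has norm at most $1-\beta<1$ on the centered functions of $L^2(\nu_0)$. Suppose also that $\omega_\pi(U)-\omega_{\pi'}(U)\ge\xi>0$ for two policies and a set $U$ of states. Then every learner, under one of two rewards, has a loss of at least $\frac\xi4\min(H,\Delta\sqrt{\beta H/L})$ with probability at least $1/3$.*

So far, the hard rewards have both signs and nearly all scores are zero. Neither property is needed.

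**Proposition 2**
*Let $\Delta=1$, $H\ge8$ and $p\le1/H$. There is an MDP with two features, a uniformly random logging policy, and $C_\pi\le4$ for all policies for the window $\lfloor H\rfloor$, with the following property. Every learner, under one of two rewards with values in $[0,1]$, has a loss of at least $\frac1{24}\sqrt{H/L}$ with probability at least $1/3$.*

In this example, the scores range over about $H/6$ integers.

### 4.2 Comparison with least squares

**Proposition 3**
*Let $\Delta=1$, $H\ge2500$ and $p=1/H$. There is an instance with four states and three features that satisfies Assumptions 1 and 2, has $C_\pi\le9$ for all policies for the window $\lfloor H\rfloor$, and on which, almost surely, SBIRL has a loss of at least $\sqrt H/10$ for all large $n$.*

On the same instance, the bound of Corollary 1 tends to a universal constant. Least squares therefore does not attain the minimax loss.

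### 4.3 The hypotheses on the logs

Take two states $\pm1$ and let the action choose the next state. Consider the rewards $\pm\theta s$, with $\theta=\min(1,\Delta/5)$, and two logging policies started at a uniformly random phase.

The first repeats the pattern $+,-$. It is Markov and covers the states with coefficient $2$, but it does not cover the actions. The second repeats $+,+,-,-$. It covers all state-action pairs with coefficient $4$, but it has memory.

A discounted sum is a convex combination of undiscounted partial sums. In both cases it is thus at most $2\theta<\Delta/2$ in absolute value, and every score is zero. Lemma 2 of Appendix C gives a loss of at least $\theta H/2$ for every $n$. Hence neither action coverage nor the Markov property can be dropped from Corollary 1.

## 5. CONCLUSION

For Markov logs with geometric stopping and bounded state-action concentrability, we determined the minimax loss of learning from rounded scores, up to universal constants and beyond a polynomial sample size. Until the database is exponentially large, a finer scale or a dithered score improves the worst case much more than additional trajectories do. Two questions remain open. Our upper bound uses random stopping and does not cover trajectories of one fixed length. We also do not know whether the optimal loss can be reached in polynomial time when $\sigma>0$.

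## APPENDIX

## A. PROPAGATION OF ERRORS

We prove Theorem 1. Put $B=32D$ and $\zeta=\min(1,D^2)/(CH^2)$. Write $\Pr_s$ and $\mathbb E_s$ for the logging process started at $s$, and $P_b$ for its kernel on states.

**Step 1: sums over segments.** Let $G_k=\sum_{t\le k}\gamma^tf(S_t)$ and $G_{-1}=0$. Let $E$ be the event that $|G_k|\le D$ for all $k<2\ell$. The left side of (2) equals $\sum_kp(1-p)^k\Pr(|G_k|>D)$, so a union bound gives

$$\Pr(E^c)\le\zeta e^{-3\kappa}.$$

For $0\le i\le j<2\ell$, summation by parts gives

$$\sum_{t=i}^jf(S_t)=\gamma^{-j}G_j-\gamma^{-i}G_{i-1}-\sum_{t=i}^{j-1}(\gamma^{-t-1}-\gamma^{-t})G_t.$$

On $E$, this is at most $2D\gamma^{-j}\le B$ in absolute value, because $j<2H$ and $\gamma^{-H}\le4$.

**Step 2: removing exceptional states.** Call $s$ *good* if, with $\Pr_s$-probability at least $1-e^{-3\kappa}$, the sum of $f$ over every segment of $(S_0,\dots,S_{\ell-1})$ lies in $[-B,B]$. Otherwise call it *bad*. A good state satisfies $|f(s)|\le B$.

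For $t<\ell$, the Markov property and Step 1 give $e^{-3\kappa}\Pr(S_t\text{ is bad})\le\Pr(E^c)$. Hence $\rho(\text{bad})\le\zeta$.

Let $g=f$ on good states and $g=-B$ on bad states, so that $|g|\le B$. With $X_k=\sum_{t<k}g(S_t)$, we claim that

$$\Pr\nolimits_s\Big(\max_{k\le\ell}X_k>B\Big)\le e^{-3\kappa}\quad\text{for every }s.\tag{4}$$

For a good state, this holds because $g\le f$ along any path whose segment sums lie in $[-B,B]$. From a bad state, $X_k\le0$ until the first visit to a good state. The strong Markov property at that visit gives (4).

On $E$, each visit to a bad state before time $\ell$ lowers the sum by at most $2B$. Off $E$, we have $X_\ell\ge-B\ell$. Since $\ell\zeta\le1/2$,

$$\ell\,\rho g=\mathbb E X_\ell\ge-B-2B\ell\zeta-B\ell\zeta\ge-3B.\tag{5}$$

Let $v^{\rm bad}$ be the value under $\pi$ of the indicator of bad states. It lies in $[0,H]$, and its $\nu'$-mean is $H\omega_\pi(\text{bad})\le HC\zeta$. Hence $\|v^{\rm bad}\|\le H\sqrt{C\zeta}=\min(1,D)$. Since $f\le g+(2+B)\mathbf 1_{\rm bad}$, the positive parts satisfy

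$$\|(v^f_\pi)_+\|\le\|(v^g_\pi)_+\|+2B.\tag{6}$$

**Step 3: a bounded potential.** We construct $u:\mathcal S\to[0,2\kappa]$ such that

$$\frac\kappa Bg(s)\le\frac{2\kappa}\ell+u(s)-\ln(P_be^u)(s)\quad\text{for every }s.\tag{7}$$

Let $W_k=\exp(\kappa X_k/B-2\kappa k/\ell)$, and let $M_N=\sup_s\mathbb E_s\max_{0\le k\le N}W_k$, which is finite. Let $\tau$ be the minimum of $\ell$ and the first $k$ with $X_k>B$.

For $k<\tau$, we have $W_k\le e^\kappa$. If $X_\tau>B$, then $X_\tau\le2B$, so $W_\tau\le e^{2\kappa}$. Otherwise $\tau=\ell$ and $W_\tau\le e^{-\kappa}$. By (4), $\mathbb E_sW_\tau\le2e^{-\kappa}\le1/2$. Moreover,

$$\max_{k\le N}W_k\le e^\kappa+W_\tau\max_{j\le N}\frac{W_{\tau+j}}{W_\tau}.$$

The strong Markov property gives $M_N\le e^\kappa+M_N/2$, and so $M_N\le2e^\kappa\le e^{2\kappa}$.

Set $u(s)=\ln\mathbb E_s\sup_{k\ge0}W_k$. By monotone convergence and $W_0=1$, it lies in $[0,2\kappa]$. Restricting the supremum to $k\ge1$ gives

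$$e^{u(s)}\ge e^{\kappa g(s)/B-2\kappa/\ell}(P_be^u)(s),$$

which is (7).

**Step 4: mixing the occupancy measures.** Let $\chi\ge0$ be a bounded function with $\|\chi\|\le1$, and define

$$\omega(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_{\nu',\pi}\big[\chi(S_0)\mathbf 1\{S_t=s,A_t=a\}\big].$$

This measure has mass at most $1$, and $\nu'(\chi v_\pi^g)=H\,\omega g$. Fix $\lambda>0$ and let $m=\rho+\lambda\omega$, with state marginal $m(s)$ and conditional law $m(a|s)$. The ratio $m/\rho$ is bounded, so all the sums below converge.

Write $Pu(s,a)=\sum_{s'}P(s'|s,a)u(s')$. Two applications of Jensen's inequality give

$$\ln(P_be^u)(s)\ge\sum_am(a|s)Pu(s,a)-\mathrm{KL}\big(m(\cdot|s)\,\|\,\pi_b(\cdot|s)\big).$$

Insert this in (7) and integrate against $m$:

$$\frac\kappa B(\rho g+\lambda\,\omega g)\le\frac{2\kappa}\ell(1+\lambda)+m(u-Pu)+J,\tag{8}$$

where $J=\sum_sm(s)\mathrm{KL}(m(\cdot|s)\|\pi_b(\cdot|s))$.

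The middle term telescopes. Using $0\le u\le2\kappa$ and $\ell\le H$,

$$\rho(u-Pu)=\frac{\mathbb Eu(S_0)-\mathbb Eu(S_\ell)}\ell\le\frac{2\kappa}\ell,$$

$$\omega(u-Pu)\le\omega(u-\gamma Pu)=(1-\gamma)\,\nu'(\chi u)\le\frac{2\kappa}\ell.$$

To bound $J$, let $\psi(x)=\int_0^x\ln(1+t)\,dt=(1+x)\ln(1+x)-x$. We have $\rho(s,a)=\rho(s)\pi_b(a|s)$, and $x\ln(x/y)\ge x-y$ for $x,y>0$. Therefore

$$J=\sum_{s,a}m(s,a)\ln\frac{m(s,a)}{\rho(s,a)}-\sum_sm(s)\ln\frac{m(s)}{\rho(s)}\le\sum_{s,a}\rho(s,a)\,\psi\Big(\lambda\frac{\omega(s,a)}{\rho(s,a)}\Big).$$

Write $\omega/\rho=wy$, where $w=\omega_\pi/\rho\le C$ and $y=\omega/\omega_\pi$, with $0/0=0$. The function $y$ is the conditional mean of $\chi(S_0)$ given the state-action pair at an independent geometric time. Hence $\omega_\pi y\le1$ and $\omega_\pi y^2\le1$.

Convexity of $\psi$ gives $\psi(tx)\le t\psi(x)$ for $0\le t\le1$. Concavity of $\psi'$ gives $\psi(tx)\le t^2\psi(x)$ for $t\ge1$. It follows that

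$$\psi(\lambda wy)\le\frac wC(y+y^2)\,\psi(\lambda C),\qquad\text{and so}\qquad J\le\frac{2\psi(\lambda C)}C.$$

**Step 5: choosing the mixture.** Put $x=\lambda C$ and $z=C\kappa/\ell$. Substituting (5) and the last three bounds in (8), and dividing by $\lambda\kappa/B$, we obtain

$$\omega g\le B\Big[\frac4\ell+\frac{7z+2\psi(x)}{\kappa x}\Big].$$

Choose $x=z+2\sqrt z$. Then $\psi(x)/x\le\ln(1+x)=2\ln(1+\sqrt z)$. Also $z/x\le\sqrt z/(1+\sqrt z)\le\ln(1+\sqrt z)$. Taking $\chi$ proportional to $(v_\pi^g)_+$ and using (6),

$$\|(v^f_\pi)_+\|\le BH\Big[\frac6\ell+\frac{11}\kappa\ln(1+\sqrt z)\Big].$$

The same bound holds for $-f$. Since $\sqrt2\cdot11\cdot32<500$, the theorem follows. □

## B. FINITE SAMPLE ANALYSIS

**Lemma 1**
*Under Assumption 1, with probability at least $1-\delta$, the parameter $\theta_*$ is admissible and every admissible $\theta$ satisfies, for a fresh trajectory $h$,*

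$$\Pr\big(|(\theta-\theta_*)^\top\mu(h)|>2\Delta\big)\le32(1+\sigma^2/\Delta^2)\Lambda/n.$$

PROOF. By Sauer's lemma, half-spaces cut out at most $(N+1)^{d+1}$ subsets of $N$ points. Given the trajectories, each set $I$ in (1) satisfies $|\sum_{i\in I}\eta_i|\le\sigma\sqrt{2\Lambda|I|}$, except with probability $2e^{-\Lambda}$. Hence $\theta_*$ is admissible, except with probability $\delta/4$.

Suppose that $\theta$ and $\theta_*$ are both admissible. Take $F=\{x:(\theta-\theta_*)^\top x>2\Delta\}$, with index set $I$. Applying (1) to both parameters gives

$$2\Delta|I|\le\Delta|I|+2\sigma\sqrt{2\Lambda|I|},$$

so $|I|\le8\sigma^2\Lambda/\Delta^2$. The same holds for $-F$.

We now use the relative Vapnik–Chervonenkis inequality [2, Thm. 5.1]. Let $\mathsf P$ be a law and $\mathsf P_n$ its empirical version on $n$ independent samples. If a class cuts out at most $N$ subsets of any $2n$ points, then, except with probability $4Ne^{-nt^2/4}$, all its sets satisfy

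$$\mathsf P(F)-\mathsf P_n(F)\le t\sqrt{\mathsf P(F)}.$$

Take $t^2=4\Lambda/n$. Except with probability $\delta/2$, every half-space then satisfies $\mathsf P(F)\le2\mathsf P_n(F)+4\Lambda/n$. Adding the bounds for $F$ and $-F$ proves the lemma. □

PROOF OF COROLLARY 1. On the event of Lemma 1, let $\theta$ be admissible. We apply Theorem 1 with $f=r-r_\theta$, $D=2\Delta$, $\kappa=L/12$ and $\ell=\ell_n$.

Condition (3) gives $n\ge e^{24}$, so $\kappa\ge2$ and $\ell\ge2$. Since $1-p\ge4^{-p}$ and $p\ell\le\kappa$,

$$(1-p)^{2\ell}e^{-3\kappa}\ge e^{-6\kappa}=\frac1{3\sqrt n}.$$

Lemma 1 and (3) therefore imply (2).

Put $y=\ln(1+\sqrt{C(p+L/H)})$. Then $y\ge\ln(1+\sqrt p)\ge p$, and $1/\ell\le2/H+2p/\kappa$. Thus

$$H\Big[\frac1\ell+\frac1\kappa\ln\big(1+\sqrt{C\kappa/\ell}\big)\Big]\le2+(2+\sqrt2)\frac{Hy}\kappa\le41\Phi.$$

As in [5], optimality of $\hat\pi$ for $r_\theta$ gives $0\le v^r_{\pi_*}-v^r_{\hat\pi}\le v^f_{\pi_*}-v^f_{\hat\pi}$. Applying Theorem 1 to both policies yields $\mathcal L(\hat\pi)\le82000\,\Delta\Phi$. Finally, the loss never exceeds $2H$. □

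## C. LOWER BOUND

All our lower bounds for general learners use the following two-point argument. It does not require Assumption 2.

**Lemma 2**
*Let $r_\pm=r_0\pm f$, where $v^{r_0}_\pi$ does not depend on $\pi$, and let $\Gamma=\sup_\pi\nu'v^f_\pi-\inf_\pi\nu'v^f_\pi$. Suppose that the law of the trajectories is the same for both rewards, and that a trajectory receives different scores under them with probability at most $1/(3n)$. Then every learner, under one of the two rewards, has a loss of at least $\Gamma/2$ with probability at least $1/3$.*

PROOF. Use the same trajectories and the same internal randomness for both rewards. With probability at least $2/3$, the databases coincide and the learner returns the same policy. The $\nu'$-means of its two gaps to the optimal value add up to $\Gamma$. One of them is therefore at least $\Gamma/2$, and so is the corresponding $L^2$ norm. Hence the two probabilities of a loss of at least $\Gamma/2$ add up to at least $2/3$. □

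PROOF OF THEOREM 2. Let $q=2/C\le1/2$. The states are a hub $o$ and two leaves $0$ and $1$. At the hub, action $a\in\{0,1\}$ leads to leaf $a$. At a leaf, both actions lead to the hub.

The logging policy takes action $1$ with probability $q$ at the hub, and is uniform at the leaves. It starts from its invariant distribution, which gives masses $1/2$, $(1-q)/2$ and $q/2$ to $o$, $0$ and $1$. Let $\nu'$ be concentrated on $o$.

Every $\omega_\pi$ gives mass at most $2/3$ to the hub and at most $1/2$ to the leaves. Moreover, $\rho(s,a)\ge q/2$ at the hub and $\rho(s,a)\ge q/4$ at the leaves. Hence $C_\pi\le2/q=C$.

Let $\phi(o)=0$ and $\phi(a)=a-q$ for each leaf $a$. The two rewards are $\pm\theta\phi$, where

$$\theta=\min\Big\{1,\max\Big(\frac\Delta{3H},\frac{\Delta y}{8L}\Big)\Big\},\qquad y=\ln\Big(1+\sqrt{C(p+L/H)}\Big).$$

We show that both scores are zero, except with probability $1/(3n)$. If $\theta\le\Delta/(3H)$, this follows from $|\mu(h)|\le H$. So suppose that $\theta\le\Delta y/(8L)$.

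With $k=\lceil L/p\rceil$, we have $\Pr(T\ge k)\le e^{-L}$. Condition on a value $T<k$ and on whether $S_0=o$. Then $\mu(h)=\sum_t\gamma^t(Y_t-q)$, where $t$ runs over the visits to leaves and the $Y_t$ are independent Bernoulli variables of mean $q$. The sum of $\gamma^{2t}$ over these visits is at most $V=\min(H,2L/p)$.

For every real $x$,

$$\ln\mathbb Ee^{x(Y_t-q)}\le q(e^x-1-x)\le\frac q2(e^{|x|}-1)^2.$$

Since $e^{y\gamma^t}-1\le\gamma^t(e^y-1)$, we obtain

$$\ln\mathbb Ee^{\pm y\mu(h)}\le\frac VC(e^y-1)^2=V\Big(p+\frac LH\Big)\le3L.$$

By Markov's inequality, $|\mu(h)|\ge4L/y$ has conditional probability at most $2e^{-L}$. Thus $|\theta\mu(h)|<\Delta/2$, except with total probability $3e^{-L}=1/(3n)$.

Lemma 2 applies with $r_0=0$ and $\Gamma=\theta\gamma/(1-\gamma^2)\ge\theta H/3$. As $\max(1/3,t/8)\ge(1+t)/11$ for $t\ge0$, we have $\theta H\ge\min(H,\Delta\Phi)/11$. This proves the theorem. □

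For Gaussian noise of variance at most $\Delta^2/(32L)$, we have $\Pr(|\eta|\ge\Delta/4)\le2e^{-L}$. After halving $\theta$, both scores are zero except with probability $5/(9n)$. The same argument gives half the loss, with probability at least $2/9$.

## D. EXAMPLES

PROOF OF PROPOSITION 1. We use Hoeffding's inequality for Markov chains [6, Thm. 1]. For a stationary chain satisfying our norm condition, and functions $f_t$ with ranges of length $c_t$, it states that $\sum_t(f_t(S_t)-\nu_0f_t)$ is subgaussian with variance proxy at most $\frac{2-\beta}{\beta}\sum_tc_t^2/4$.

Let $f_0=\mathbf 1_U-\nu_0(U)$ and $x=\sqrt{HL/\beta}$. Given $T$, the sum $\sum_{t\le T}\gamma^tf_0(S_t)$ has variance proxy at most $H/(2\beta)$. Its absolute value is thus below $x$, except with probability $2e^{-L}$.

Take the rewards $\pm\theta f_0$, with $\theta=\min(1,\Delta/(2x))$. Lemma 2 applies with $\Gamma\ge\theta H\xi$. □

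PROOF OF PROPOSITION 2. Let $N=\lfloor H/2\rfloor$. The states are the pairs $(t,x)$ with $0\le t<N$ and $x=\pm1$, followed by an absorbing state of reward zero. Each step increases $t$, and the action chooses the next sign. Both $\nu_0$ and $\nu'$ are uniform on the layer $t=0$.

For the window $\lfloor H\rfloor$, each state-action pair in the layers has $\rho\ge1/(4H)$ and $\omega_\pi\le1/H$. Each pair at the absorbing state has $\rho\ge1/4$. Hence $C_\pi\le4$.

Let $\theta=1/(6\sqrt{HL})$ and $r_\pm(t,x)=\gamma^{-t}(1/3\pm\theta x)$. These rewards lie in $[0,1]$, because $\gamma^{-t}\le2$ and $\theta\le1/6$. With $k=\min(T+1,N)$, the discounted return is

$$k/3\pm\theta\sum_{t<k}x_t.$$

The first term is at distance at least $1/6$ from every half-integer. By Hoeffding's inequality, the second is below $1/6$ in absolute value, except with probability $2e^{-L}$. Lemma 2 applies with $\Gamma/2=\theta(N-1)\ge\theta H/4$. □

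PROOF OF PROPOSITION 3. The states are $o$, $+$, $-$ and an absorbing state $z$. At $o$, action $0$ leads to $z$, and action $1$ leads to a uniformly random sign. At a sign, the action chooses the next sign. The logging policy is uniform, and $\nu_0$ and $\nu'$ are concentrated on $o$.

For the window $\lfloor H\rfloor$, we have $\rho(o,a)\ge1/(2H)$ and $\omega_\pi(o,a)\le1/H$. Every other pair has $\rho\ge1/9$. Hence $C_\pi\le9$. Take

$$\phi=(\mathbf 1_o,\ \mathbf 1_+-\mathbf 1_-,\ \mathbf 1_z),\qquad\theta_*=\Big(\frac12,\ \frac1{2H},\ \frac1{8\sqrt H}\Big).$$

Write $\mu(h)=(1,\mu_2,\mu_3)$. The variable $\mu_2$ is orthogonal to $1$ and to $\mu_3$, and $\mathbb E[\mu\mu^\top]$ is invertible. The SBIRL estimate therefore converges almost surely to the population least-squares solution $\bar\theta$.

When $\mu_2\ne0$, the score is $\mathbf 1\{\mu_2>0\}$. By symmetry, $\bar\theta_2=\mathbb E|\mu_2|/(2\mathbb E\mu_2^2)$. Given $T$ and the first action, $\mu_2$ is a weighted sum of independent signs, with some variance $V\le H$ and fourth moment at most $3V^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{V/3}\ge V/\sqrt{3H}$. Hence

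$$\bar\theta_2\ge\frac1{4\sqrt H}.$$

Let $e=\bar\theta-\theta_*$. The variable $e^\top\mu$ is an orthogonal projection of the rounding error, so

$$e_3^2\operatorname{Var}(\mu_3)\le\mathbb E(e^\top\mu)^2\le1/4.$$

Since $\mu_3=0$ with probability at least $1/2$, we have $\operatorname{Var}(\mu_3)\ge(\mathbb E\mu_3)^2$. Also $\mathbb E\mu_3=\gamma^2/(2(1-\gamma^2))\ge H/12$. Therefore

$$\bar\theta_3\le\frac1{8\sqrt H}+\frac6H.$$

Leave aside the common first reward. Under $\bar\theta$, action $1$ at $o$ is worth $\bar\theta_2\gamma^2H$ and action $0$ is worth $\bar\theta_3\gamma H$. For $H\ge2500$, the first is strictly larger, so SBIRL takes action $1$ for all large $n$. Under $\theta_*$, action $1$ is worth at most $1/2$ and action $0$ is worth $\gamma\sqrt H/8$. The difference is at least $\sqrt H/10$. □

## REFERENCES

[1] P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In *Proc. of COLT*, 2024.

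[2] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[3] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28:1–47, 1975.

[4] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *Proc. of ICLR*, 2020.

[5] L. El Asri, B. Piot, M. Geist, R. Laroche, and O. Pietquin. Score-based inverse reinforcement learning. In *Proc. of AAMAS*, 2016.

[6] J. Fan, B. Jiang, and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research*, 22(139), 2021.

[7] V. K. Goyal, M. Vetterli, and N. T. Thao. Quantized overcomplete expansions in $\mathbb R^N$: analysis, synthesis, and algorithms. *IEEE Transactions on Information Theory*, 44(1):16–31, 1998.

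[8] R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Transactions on Information Theory*, 39(3):805–812, 1993.

[9] Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. In *Proc. of ICML*, 2025.

[10] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, 14:415–426, 1961.

[11] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *Proc. of ICML*, 2020.

[12] X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.
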